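\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\score}{{\tt score}}
\newcommand{\lead}{{\tt lead}}
\newcommand{\net}{{\tt net}}

\begin{document}

\title{Controlling Borda Elections by Deleting Votes:\\ A Short Proof of W[2]-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Controlling Borda Elections by Deleting Votes}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
In a Borda election with complete votes, a candidate earns one point from a vote for each candidate ranked below it.
Constructive control by deleting votes asks whether a given candidate can be made to win by removing at most $\ell$ votes.
Zhou, Wang, and Guo showed that this problem is W[2]-hard with respect to $\ell$, answering a question of Liu and Zhu.
We give a much shorter proof.
It reduces directly from {\sc Dominating Set} and uses one vote per vertex, the reverses of these votes, and copies of a single further vote.
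The same instance works in the unique-winner and the co-winner model.
We also give short proofs of the two companion results, the W[2]-hardness of constructive control by adding and by deleting at most $\ell$ candidates in the unique-winner model.
\end{abstract}

\section{Introduction}
The chair of an election can often influence its outcome by deciding which votes are counted and which candidates run.
Bartholdi et al.~\cite{BTT} asked how hard it is to compute such a decision; the resulting literature is surveyed in~\cite{FR}.
In \emph{constructive control}, the chair wants a special candidate $p$ to win and may add or delete at most $\ell$ votes or candidates.
This gives four problems: control by adding votes (CCAV), deleting votes (CCDV), adding candidates (CCAC), and deleting candidates (CCDC).
Under the Borda rule, all four are NP-hard, by results of Russell~\cite{R}, Hemaspaandra and Schnoor~\cite{HS}, Elkind et al.~\cite{EFS}, and Chen et al.~\cite{CFNT}, respectively.
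Further control types are treated by Neveling and Rothe~\cite{NR}.

With $\ell$ as parameter, Liu and Zhu~\cite{LZ} established W[2]-hardness of CCAV and left CCDV open.
Zhou, Wang, and Guo~\cite{ZWG} resolved this question by proving CCDV W[2]-hard, and obtained the same classification for CCAC and CCDC.
Theirs is the only earlier proof of the CCDV result that we know of.

The obstacle specific to CCDV is described in~\cite{HS}: a reduction needs votes that set up the initial scores, but the chair may delete these votes too.
The reduction in~\cite{ZWG} makes $p$ tie exactly with one candidate for each vertex of a graph.
For this it uses three families of dummy candidates, one of them sized by evaluating an auxiliary election, and four more special candidates.
A case analysis then shows that the helper candidates do not interfere.

{\bf Our results:}
We reprove the W[2]-hardness of CCDV for Borda elections with complete votes (Theorem~\ref{thm:ccdv}), in both winner models at once.
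The point is that exact ties are unnecessary.
For a graph with $n$ vertices, it suffices that each vertex candidate is ahead of $p$ by \emph{some} amount between $n^2$ and $n^3$.
We create this lead with $n^2$ copies of one vote.
Each copy is worth so little that the chair may be allowed to delete it.
Moreover, $p$ is last in the votes that the chair is meant to delete, so deleting them never helps a dummy candidate against $p$.
Table~\ref{tab} compares the two reductions.

From~\cite{ZWG} we keep the choice of {\sc Dominating Set} and the idea of a vote that ranks a closed neighborhood above a long run of dummy candidates.
Cancelling a vote by its reverse is folklore, and setup votes that rank $p$ first already appear in~\cite{HS}.
For completeness, we also derive the CCAC and CCDC results of~\cite{ZWG} in the unique-winner model (Theorems~\ref{thm:ccac} and~\ref{thm:ccdc}), although the original reductions for these were already simple.
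We do not consider the top-truncated votes studied in~\cite{ZWG}.

\begin{table}
\centering
\caption{The two reductions to CCDV, for a graph with $n$ vertices.}
\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & Zhou et al.~\cite{ZWG} & Theorem~\ref{thm:ccdv}\\
\midrule
Blocks of dummy candidates & three per vertex & one in total\\
Other helper candidates & four & none\\
Auxiliary election & yes & no\\
Initial leads of vertex candidates & exactly $0$ & anywhere in $[n^2,n^3]$\\
Number of votes & $3n$ & $n^2+2n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
An election $(C,V)$ has a set $C$ of candidates and a multiset $V$ of votes, each a linear order of all of $C$.
A set written inside a vote stands for its elements in an arbitrary fixed order.
The \emph{reverse} $\overleftarrow{v}$ of a vote $v$ lists all candidates in the opposite order.

\subsection{Borda Rule}
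The Borda score $\score(c,v)$ is the number of candidates below $c$ in $v$.
The \emph{lead} of $c$ over the special candidate $p$ is
\[
\lead(c,v)=\score(c,v)-\score(p,v),\qquad
\lead(c,V')=\sum_{v\in V'}\lead(c,v),
\]
for a vote $v$ and a multiset $V'$ of votes.
Thus $\lead(c,v)$ is the number of positions by which $c$ is above $p$, and $\lead(c,\overleftarrow{v})=-\lead(c,v)$.
The candidate $p$ is the \emph{unique winner} of $(C,V)$ if $\lead(c,V)<0$ for all $c\neq p$, and a \emph{co-winner} if $\lead(c,V)\le 0$ for all $c$.

\subsection{Problem Definitions}
\begin{quote}
{\bf CCDV-Borda}\\
{\bf Input}: An election $(C,V)$, a candidate $p\in C$, and a budget $\ell\ge 0$.\\
{\bf Question}: Is there $V'\subseteq V$ with $|V'|\le\ell$ such that $p$ is the unique winner of $(C,V\setminus V')$?
\end{quote}
In the co-winner model, $p$ only has to become a co-winner.
In {\bf CCDC-Borda}, the chair instead removes at most $\ell$ candidates other than $p$.
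In {\bf CCAC-Borda}, the votes also rank a set $C^*$ of unregistered candidates, of which the chair may add at most $\ell$ to $C$.
In these two problems, scores are computed after restricting the votes to the candidates who run.

\subsection{Parameterized Complexity}
For a graph $G$ with vertex set $U$, let $N[u]$ consist of the vertex $u$ and its neighbors.
A set $D\subseteq U$ is \emph{dominating} if it meets $N[u]$ for every $u\in U$.
{\sc Dominating Set} asks, given $(G,k)$, whether $G$ has a dominating set of size at most $k$.
It is W[2]-hard with respect to $k$~\cite{DF}, and this is the only external result we use.
Throughout, $n=|U|$, and we assume $0\le k<n$, since the answer is trivially yes for $k\ge n$.
All our reductions run in polynomial time and set $\ell=k$, so they are parameterized reductions.

\section{Parameterized Complexity for Complete Votes}
We begin with the deletion of votes.

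\begin{theorem}\label{thm:ccdv}
CCDV-Borda is W[2]-hard when parameterized by the budget $\ell$, in both the unique-winner and the co-winner model.
\end{theorem}

\begin{proof}
Given $(G,k)$, let $C=U\cup X\cup\{p\}$, where $X$ is a set of $n^3$ dummy candidates, and let $\ell=k$.
The multiset $V$ contains, for each $w\in U$, the vote
\[
v_w:\quad N[w]\;>\;X\;>\;U\setminus N[w]\;>\;p
\]
and its reverse $\overleftarrow{v_w}$. It also contains $n^2$ copies of the vote
\[
z:\quad U\;>\;p\;>\;X.
\]
Each $v_w$ cancels its reverse, so only the copies of $z$ contribute to the initial leads. Hence
\begin{equation}\label{eq:start}
n^2\le\lead(u,V)\le n^3\ \text{ for } u\in U,
\qquad
\lead(x,V)<0\ \text{ for } x\in X.
\end{equation}

\noindent
``$\Longrightarrow$'':
Let $D$ be a dominating set with $|D|\le k$, and delete the votes $v_w$ with $w\in D$.
They rank $p$ last, so each deletion lowers the lead of every other candidate.
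Each $u\in U$ lies in $N[w]$ for some $w\in D$.
In this vote $v_w$, all of $X$ stands between $u$ and $p$, so deleting it lowers the lead of $u$ by more than $n^3$.
By~\eqref{eq:start}, all leads are now negative, and $p$ is the unique winner.

\smallskip\noindent
``$\Longleftarrow$'':
Let $p$ be a co-winner (possibly the unique winner) after deleting $V'\subseteq V$ with $|V'|\le k$.
Put $D=\{w\in U: v_w\in V'\}$, choosing just one $w$ for each deleted vote if some of the $v_w$ coincide. Then $|D|\le k$.
Suppose that some $u\in U$ lies in no $N[w]$ with $w\in D$.
A deleted vote is either a reverse, which ranks $p$ first, or a copy of $z$, or a vote $v_w$ with $w\in D$ and hence $u\notin N[w]$.
In the last two cases, only members of $U$ stand between $u$ and $p$.
So $\lead(u,v)\le n$ for every $v\in V'$, and~\eqref{eq:start} gives
\[
\lead(u,V\setminus V')\;\ge\; n^2-kn\;>\;0,
\]
a contradiction. Thus $D$ is dominating.\qed
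\end{proof}

{\bf Example 1:}
Let $G$ be the path $a,b,c$ and let $k=1$.
There are $27$ dummy candidates and nine copies of $z: a>b>c>p>X$, so $a,b,c$ start with leads $27,18,9$.
Deleting $v_b: a>b>c>X>p$ changes these to $-3,-11,-19$, and $p$ wins.
Deleting $v_a: a>b>X>c>p$ instead leaves the undominated vertex $c$ with lead $8$.

\medskip
For candidate control we use McGarvey's construction~\cite{M}.
Let $H$ be a loopless directed multigraph on the candidates.
For each arc $a\to b$, create the two votes
\[
a>b>R\qquad\text{and}\qquad \overleftarrow{R}>a>b,
\]
where $R$ lists all other candidates.
The second vote is the reverse of the first with the adjacent candidates $a,b$ swapped.
So if $C'$ is the set of running candidates, the pair gives each of them $|C'|-1$ points, except that $a$ gets one more and $b$ one fewer when both run.
Up to a common additive constant, the total score of $c$ is therefore $\net(c)$, its outdegree minus its indegree in the subgraph of $H$ induced by $C'$.

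Below, $U'=\{w': w\in U\}$ is a disjoint copy of $U$.
The gadgets recast those of~\cite{ZWG} in terms of $H$.
Boehmer et al.~\cite{BBP} encode {\sc Hitting Set} in a similar way for sequential Borda elimination.

\begin{theorem}\label{thm:ccac}
In the unique-winner model, CCAC-Borda is W[2]-hard when parameterized by the budget $\ell$.
\end{theorem}

\begin{proof}
Let $C=U\cup\{p\}$, $C^*=U'$, and $\ell=k$.
For each $w\in U$, the multigraph $H$ has the arc $p\to w'$ and the arcs $u\to w'$ for all $u\in U\setminus N[w]$.
After adding the copies of a set $D\subseteq U$, we have
\[
\net(p)=|D|,\qquad \net(u)=|D|-|D\cap N[u]|,\qquad \net(w')<0
\]
for $u\in U$ and $w\in D$.
Hence $p$ is the unique winner if and only if $D$ is dominating.\qed
\end{proof}

\begin{theorem}\label{thm:ccdc}
In the unique-winner model, CCDC-Borda is W[2]-hard when parameterized by the budget $\ell$.
\end{theorem}

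\begin{proof}
Let $C=U\cup U'\cup\{p,x\}$ and $\ell=k$.
The multigraph $H$ has $n$ arcs $p\to x$.
Each $u\in U$ also has $n$ outgoing arcs: one to each $w'$ with $w\in N[u]$, and the rest to $x$.

\smallskip\noindent
``$\Longrightarrow$'':
Delete the copies of a dominating set of size at most $k$.
Then $\net(p)=n$, while each $u\in U$ loses an outgoing arc and has $\net(u)<n$.
The other candidates have no outgoing arcs, so $p$ is the unique winner.

\smallskip\noindent
``$\Longleftarrow$'':
Let $p$ be the unique winner after at most $k$ deletions, and let $D$ contain the vertices $w$ for which $w$ or $w'$ was deleted. Then $|D|\le k$.
If $D$ misses $N[u]$, then $u$ and all $w'$ with $w\in N[u]$ still run.
Thus $\net(u)=n=\net(p)$ if $x$ runs, and $\net(u)>0=\net(p)$ otherwise.
Both are impossible, so $D$ is dominating.\qed
\end{proof}

\section{Conclusion}
The W[2]-hardness of Borda control by deleting votes rests on a separation of scales.
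A vertex candidate leads $p$ by between $n^2$ and $n^3$ points.
Deleting a vote that dominates it removes more than $n^3$ points of this lead, and deleting any other vote removes at most $n$.
The election in Theorem~\ref{thm:ccdv} does not depend on $k$, so the proof also shows that the least number of deletions making $p$ win equals the size of a smallest dominating set of $G$.
The cancellation of a vote by its reverse relies on the symmetry of the Borda scoring vector.
It would be interesting to find an equally short argument for scoring rules without this symmetry, as a step towards the parameterized dichotomy proposed in~\cite{ZWG}.

\end{document}
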